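# Moderate deviations for INAR(∞) processes with finite variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total count $S_n$ of a nondegenerate subcritical INAR(∞) process with empty history, assuming only a finite immigration variance and summable offspring variances. At every scale $\sqrt n\ll c_n\ll n$, we bound the logarithm of the upper tail of $S_n-\mathbb E S_n$ from both sides by one explicit variational expression. The two bounds differ by arbitrarily small relative changes in its value, in the level and in the largest lag. When $c_n$ and $n/c_n$ are nondecreasing, this gives a necessary and sufficient condition for the Gaussian moderate deviation principle. It also shows exactly which of these processes satisfy the conclusion of Yao's moderate deviation theorem. Finally, for scales $n^\beta$ with $1/2<\beta<1$ and speeds $n^\gamma$, we determine all the good rate functions that occur. They are described by subadditive functions with a scaling constraint, and processes of finite order can realize only the functions $Cy^{\gamma/\beta}$ among these.

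## 1 Introduction

Integer-valued autoregressive (INAR) processes are standard models for time series of counts. Models of finite order go back to [AA90, DL91]. Kirchner [Kir16] studied the model of infinite order and used it to approximate Hawkes processes.

Moderate deviations with a quadratic rate function are known for several models of this kind. [Zhu13] treats linear Hawkes processes. [YWC18] treats Galton–Watson processes with immigration, including INAR(1). [Wan20] considers discrete-time marked Hawkes processes, and [KT24] compound generalized Hawkes processes. Nonlinear models are studied in [WZ26, CW26]. These results concern light tails. For branching processes with immigration and regularly varying tails, see [GH24].

The INAR(∞) process with empty history is defined by
$$
X_n=\varepsilon_n+\sum_{k=1}^{n-1}\sum_{l=1}^{X_{n-k}}\xi_l^{(n,k)},\qquad n\ge1. \tag{1.1}
$$
The variables $\varepsilon_n$ and $\xi^{(n,k)}_l$ are mutually independent, take values in $\{0,1,2,\dots\}$, and are distributed as $\varepsilon$ and $\xi_k$, respectively. We think of $\xi_k$ as the size of the *litter* that an individual produces at age $k$. Put $S_n=X_1+\dots+X_n$ and
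$$
\alpha_k=\mathbb E\xi_k,\qquad m=\sum_{k\ge1}\alpha_k,\qquad V=\sum_{k\ge1}\operatorname{Var}\xi_k .
$$
When $m<1$, put
$$
g=\frac1{1-m},\qquad \mu=g\,\mathbb E\varepsilon,\qquad \sigma^2=g^2(\operatorname{Var}\varepsilon+\mu V).
$$

Yao [Yao25, Theorem 2.7] states that $(S_n-n\mu)/c_n$ satisfies a moderate deviation principle with rate function $x^2/(2\sigma^2)$ whenever $\sqrt n\ll c_n\ll n$. The assumptions are $m<1$, $V<\infty$, $\operatorname{Var}\varepsilon<\infty$ and $\alpha_k=O(k^{-3/2})$. The proof uses moment generating functions, which need not be finite under these assumptions. Some tail condition is unavoidable, because (1.1) contains i.i.d. sums. For those sums, at sufficiently regular scales, the quadratic rate function is equivalent to the single-jump condition
$$
\frac n{c_n^2}\log\big(n\,\mathbf P(\varepsilon\ge c_n)\big)\to-\infty; \tag{1.2}
$$
see [Led92, EL03].

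We ask what does hold under the second moment assumptions of [Yao25], and how far exponential moments can be weakened. The answer cannot be read off from the i.i.d. sum of complete families. Only lags smaller than $n$ act by time $n$, so the tail of the offspring distribution changes with the length of the observation window. We obtain three results.

- Theorem 2.1 describes the upper tail at every moderate scale by minimizing over a Gaussian fluctuation and a collection of large litters. It requires no regularity of the tails and no rate of decay of $\alpha_k$.
- Theorem 2.3 gives the exact condition for the quadratic rate function when $c_n$ and $n/c_n$ are nondecreasing. Both natural analogues of (1.2) give the wrong answer (Remark 2.8).
- Theorem 2.9 identifies all good rate functions for power scales and power speeds. Each of them is attained by a process that satisfies every assumption of [Yao25].

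The closest earlier results concern i.i.d. sums. The competition between a Gaussian fluctuation and one large summand was analysed by Nagaev [Nag69] for stretched exponential tails, and [BKLP20] gives the rate function explicitly. Further nonconvex rate functions arise for truncated arrays in [KLP20]. Sufficient conditions for Gaussian moderate deviations of triangular arrays are given in [MP08]. For arbitrary i.i.d. summands, [HK97] determines the logarithm of the tail asymptotically up to a factor 2. Our separation of small and large summands follows this literature. To our knowledge, the three results above are new.

Section 2 states the results. Section 3 contains the proofs, with the technical lemmas collected in Section 3.4.

## 2 Main Results

We first fix the terminology.

**Large deviation principles.** Real random variables $U_n$ satisfy a large deviation principle (LDP) with speed $s_n\to\infty$ and lower semicontinuous rate function $J:\mathbb R\to[0,\infty]$ if, for every Borel set $A$,
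$$
-\inf_{A^o}J\le\liminf_{n\to\infty}\frac{\log\mathbf P(U_n\in A)}{s_n}\le\limsup_{n\to\infty}\frac{\log\mathbf P(U_n\in A)}{s_n}\le-\inf_{\overline A}J .
$$
The rate function is unique, and it is called good if its level sets are compact [DZ98].

**Moderate deviation principles.** A *scale* is a positive sequence with $\sqrt n\ll c_n\ll n$. We write
$$
a_n=\frac{c_n^2}{n},\qquad b_n=\frac n{c_n},\qquad Q(x)=\frac{x^2}{2\sigma^2}.
$$
Thus $a_n,b_n\to\infty$, $b_nc_n=n$ and $c_n/b_n=a_n$. A scale is *regular* if $c_n$ and $b_n$ are nondecreasing. The *Gaussian MDP* at scale $c_n$ is the LDP for $(S_n-\mathbb ES_n)/c_n$ with speed $a_n$ and rate function $Q$. The *Gaussian MDP around $n\mu$* is the same statement for $(S_n-n\mu)/c_n$.

The following assumption is in force throughout. It consists of parts (a) and (c) of [Yao25, Assumption 2.1], together with nondegeneracy.

**Assumption 2.1.** $m<1$, $V<\infty$, $\operatorname{Var}\varepsilon<\infty$ and $\sigma^2>0$.

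### 2.1 Tail estimates for INAR(∞) processes

Write $\xi_0=\varepsilon$, and regard a batch of immigrants as a litter of lag $0$. For $k\in[0,\infty]$ let
$$
G_k(v)=\sum_{0\le j\le k}\mathbf P(\xi_j\ge v).
$$
Given a scale, define the cost of a litter of size $v\in\{1,2,\dots\}$ by
$$
\ell_{n,k}(v)=\max\Big\{1,\,-\log\big[(v\wedge b_n)(v\wedge c_n)G_k(v)\big]\Big\}\in[1,\infty].
$$
For $x,y\ge0$ put
$$
\Psi_{n,k}(y)=\inf\Big\{\sum_{r=1}^R\ell_{n,k}(v_r):\ R\ge0,\ v_r\in\{1,2,\dots\},\ g\sum_{r=1}^Rv_r\ge y\Big\},
$$
$$
H_{n,k}(x)=\inf_{0\le y\le x}\Big\{\frac{(x-y)^2}{2\sigma^2n}+\Psi_{n,k}(y)\Big\}.
$$
We omit the index $k$ when $k=n$. The function $\Psi_{n,k}$ is nondecreasing and subadditive. The function $H_{n,k}$ is nondecreasing, and $H_{n,k}(xc_n)\le a_nQ(x)$. For a regular scale,
$$
\ell_{n,k}\le\ell_{n'},\qquad\Psi_{n,k}\le\Psi_{n'},\qquad H_{n,k}\le H_{n'}\qquad\text{if } n'\le k\le n. \tag{2.1}
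$$

**Theorem 2.1.** *Let $c_n$ be any scale and let $x>0$. Then*
$$
\lim_{n\to\infty}a_n^{-1}\log\mathbf P(S_n-\mathbb ES_n\le-xc_n)=-Q(x). \tag{2.2}
$$
*Moreover, for every $\eta\in(0,1)$ and all sufficiently large $n$,*
$$
(1-\eta)H_n\big((1-\eta)xc_n\big)\le-\log\mathbf P(S_n-\mathbb ES_n\ge xc_n)\le(1+\eta)H_{n,(1-\eta)n}\big((1+\eta)xc_n\big). \tag{2.3}
$$

**Remark 2.2.** A litter of size $v$ contributes about $gv$ individuals, provided that it has time to reproduce. This is the reason for the lag bound $(1-\eta)n$. The errors in (2.3) are relative, so the estimate remains informative when the logarithm of the probability is much smaller in magnitude than $a_n$.

### 2.2 Gaussian moderate deviations for INAR(∞) processes

Put $B_n=\sum_{k\ge1}(k\wedge n)\alpha_k$. Consider the following condition on a scale.

**(G)** For every $\lambda>0$ and all sufficiently large $n$,
$$
G_n(v)\le v^{-2}e^{-\lambda vc_n/n}\qquad\text{for all integers } v\in[n/c_n,\,c_n].
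$$

**Theorem 2.3.**

1. *At any scale, (G) implies the Gaussian MDP.*
2. *At a regular scale, the Gaussian MDP implies (G).*
3. *At any scale, the Gaussian MDP around $n\mu$ holds if and only if the Gaussian MDP holds and $B_n=o(c_n)$.*

We can now say exactly when the conclusion of [Yao25, Theorem 2.7] is true.

**Corollary 2.4.** *The Gaussian MDP around $n\mu$ holds at every scale if and only if*
$$
\sum_{k\ge n}\alpha_k=O(n^{-1/2})\qquad\text{and}\qquad\prod_{k\ge0}\mathbb Ee^{\delta\xi_k}<\infty\ \text{ for some }\delta>0 .
$$

**Remark 2.5.** For the discrete-time linear Hawkes process all the $\xi_k$ are Poisson, so the product is finite. In particular, the exponent $3/2$ in [Yao25] cannot be lowered. The role of $B_n$ as the centering error is known; see [CW26, Proposition 2.3 and Theorem 2.7]. The new part of Theorem 2.3 is condition (G).

**Corollary 2.6.** *The set of $\beta\in(1/2,1)$ for which the Gaussian MDP around $n\mu$ holds at scale $n^\beta$ is an interval. Every subinterval of $(1/2,1)$, including the empty set and each single point, occurs for some process satisfying Assumption 2.1.*

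The next special case satisfies all the assumptions of [Yao25].

**Corollary 2.7.** *Fix $\kappa\in(0,1/2)$ and let $\varepsilon$ be Poisson with mean $1$. For $k\in\{4,8,16,\dots\}$, let $\xi_k$ equal $\lceil k^\kappa\rceil$ with probability $k^{-2}$ and $0$ otherwise. Let $\xi_k=0$ for all other $k\ge1$. At a regular scale, the Gaussian MDP around $n\mu$ holds if and only if*
$$
c_n=o(n^{1-\kappa}\log n).
$$
*For $1-\kappa<\beta<1$ we have $-\log\mathbf P(S_n-n\mu\ge n^\beta)\asymp n^{\beta-\kappa}\log n$.*

**Remark 2.8.** In this example $G_\infty$ has a polynomial tail. Hence (1.2), with $G_\infty(c_n)$ in place of $\mathbf P(\varepsilon\ge c_n)$, fails at every power scale. Nevertheless the Gaussian MDP holds for $\beta\le1-\kappa$. With $G_n(c_n)$ instead, (1.2) holds at every power scale, but the Gaussian MDP fails for $\beta>1-\kappa$. This failure occurs although every individual has only $O(n^\kappa)=o(\sqrt n)$ children by time $n$.

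### 2.3 The possible rate functions

Fix $\beta\in(1/2,1)$ and $\gamma\in(0,2\beta-1]$, and put $\rho=\gamma/\beta\in(0,1)$. By (2.2), no good rate function is possible at scale $n^\beta$ and speed $n^\gamma$ if $\gamma>2\beta-1$.

Let $Q_\gamma=Q$ if $\gamma=2\beta-1$. If $\gamma<2\beta-1$, let $Q_\gamma(0)=0$ and $Q_\gamma(x)=\infty$ for $x\neq0$. Let $\Phi_\rho$ be the set of functions $\phi:[0,\infty)\to[0,\infty]$ with $\phi(0)=0$ such that
$$
\phi(y+y')\le\phi(y)+\phi(y'),\qquad \phi(y)/y^\rho\ \text{ is positive and nondecreasing on }(0,\infty).
$$
For a nondecreasing $\phi$ with $\phi(0)=0$, define
$$
J_\phi(x)=\inf_{y\ge0}\{Q_\gamma(x-y)+\phi(y)\},\qquad x\in\mathbb R .
$$

**Theorem 2.9.**

1. *If $(S_n-\mathbb ES_n)/n^\beta$ satisfies an LDP with speed $n^\gamma$ and a good rate function, then that rate function is $J_\phi$ for some $\phi\in\Phi_\rho$.*
2. *Conversely, let $\sigma^2>0$ and $\phi\in\Phi_\rho$. There is an INAR(∞) process satisfying Assumption 2.1, with this value of $\sigma^2$, for which the LDP holds with the good rate function $J_\phi$. The immigration can be taken Poisson, each $\xi_k$ with $k\ge1$ can be taken to have at most two values, and $\alpha_k$ can be taken to decay faster than every power of $k$.*

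If $\alpha_k=O(k^{-3/2})$, then $n\mu-\mathbb ES_n=O(\sqrt n)$ by Lemma 3.1. So Theorem 2.9 also lists exactly the good rate functions of $(S_n-n\mu)/n^\beta$ at speed $n^\gamma$ for nondegenerate processes satisfying the assumptions of [Yao25].

In the special case of finite order the list is much shorter.

**Corollary 2.10.** *If $\xi_k\equiv0$ for all large $k$, then in Theorem 2.9(1) one can take $\phi(y)=Cy^\rho$ for $y>0$, with some $C\in(0,\infty]$.*

**Remark 2.11.** For finite $C$, these are the rate functions known for stretched exponential tails [Nag69, BKLP20]. The class $\Phi_\rho$ is closed under sums and contains $y^r$ for all $r\in[\rho,1]$. It also contains
$$
\lfloor y\rfloor+(y-\lfloor y\rfloor)^\rho=\inf\Big\{\sum_i y_i^\rho:\ 0\le y_i\le1,\ \sum_i y_i\ge y\Big\},
$$
a cost of the kind produced by truncation (compare [KLP20]). For $\gamma=2\beta-1$, the choice $\phi(y)=\lambda y$ gives a rate function that is quadratic up to $\lambda\sigma^2$ and linear afterwards. A finite $J_\phi$ that grows like $x^r$ with $\rho<r\le1$ is impossible at finite order.

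## 3 Proof of Main Results

We use the branching interpretation of (1.1). Consider one batch of immigrants arriving at time $1$. Let $W_j$ count these immigrants and their descendants born up to time $j$. Different batches found independent families, so
$$
S_n\overset{d}{=}W_1+\dots+W_n,\qquad\text{where the summands are taken independent.} \tag{3.1}
$$
Let $g_j$ be the expected size at time $j$ of the family of one individual born at time $1$. Then
$$
g_j=1+\sum_{k<j}\alpha_kg_{j-k},\qquad g_j\uparrow g,\qquad\mathbb EW_j=g_j\,\mathbb E\varepsilon. \tag{3.2}
$$
A complete family is a Galton–Watson tree with offspring mean $m$ and variance $V$. Its size has mean $g$ and variance $g^3V$. Hence, for a single batch, $W_j\uparrow W_\infty$ with $\mathbb EW_\infty=\mu$ and $\operatorname{Var}W_\infty=\sigma^2$. In particular $\operatorname{Var}S_n=O(n)$.

Assumption 2.1 implies $\mathbf P(\varepsilon\ge1)>0$ and $\sum_{k\ge0}\mathbb E\xi_k^2<\infty$. Therefore
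$$
v^2G_\infty(v)\le\Delta(v):=\sum_{k\ge0}\mathbb E[\xi_k^2;\ \xi_k\ge v]\to0\qquad(v\to\infty). \tag{3.3}
$$

### 3.1 Proof of the tail estimates

*Proof of Theorem 2.1.* The limit (2.2) is part of Lemma 3.3. Steps 1–4 prove the first inequality in (2.3), and Steps 5–6 prove the second. Fix $\delta\in(0,\eta/2)$ so small that
$$
\frac x{1+\delta}-(g+1)\delta\ge(1-\eta)x,\qquad(1-2\delta)\Big(1+\frac\eta2\Big)x-2\delta\ge x. \tag{3.4}
$$

**Step 1: stopping the reproduction.** Put $N=\lceil\mathbb ES_n+xc_n\rceil$, so that $N\le(\mu+o(1))n$. Number the individuals in order of birth, and give individual $l$ independent litter sizes $\xi_k^{(l)}$, $k\ge1$. Allow only the first $N$ individuals to reproduce. Formally,
$$
\tilde X_i=\varepsilon_i+\sum_{l\le N:\ t_l<i}\xi^{(l)}_{i-t_l},\qquad\tilde S_i=\sum_{j\le i}\tilde X_j,\qquad t_l=\inf\{i:\tilde S_i\ge l\}.
$$
Without the restriction $l\le N$ this defines a version of (1.1). The two processes agree up to and including the first time their total reaches $N$. Hence
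$$
\mathbf P(S_n-\mathbb ES_n\ge xc_n)=\mathbf P(\tilde S_n\ge N).
$$

List the variables $\varepsilon_i$ ($i\le n$) and $\xi_k^{(l)}$ ($k\le n$, $l\le N$) as $(\zeta_\iota)_{\iota\in\mathcal I}$. Let $\mathcal I_i$ be the set of indices used in the formula for $\tilde X_i$, and let $\mathcal U=\mathcal I_1\cup\dots\cup\mathcal I_n$. The sets $\mathcal I_i$ are disjoint, and each is determined by the variables used before time $i$. Given those earlier variables, the $\zeta_\iota$ with $\iota\in\mathcal I_i$ are independent and have their original laws. Moreover,
$$
\tilde X_i-\sum_{k<i}\alpha_k\tilde X_{i-k}\le\mathbb E\varepsilon+\sum_{\iota\in\mathcal I_i}(\zeta_\iota-\mathbb E\zeta_\iota).
$$
Multiply this by $g_{n-i+1}$ and sum over $i\le n$. By (3.2), the left side sums to $\tilde S_n$, and the terms $\mathbb E\varepsilon$ sum to $\mathbb ES_n$.

Put $\omega_\iota=g_{n-i+1}\le g$ for $\iota\in\mathcal I_i$, and write $\zeta'=\zeta\mathbf 1_{\{\zeta<b_n\}}$. Since $\mathbb E\zeta'\le\mathbb E\zeta$, on the event $\{\tilde S_n\ge N\}$ we have
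$$
M+g\sum_{\iota\in\mathcal U:\ \zeta_\iota\ge b_n}\zeta_\iota\ge xc_n,\qquad\text{where } M=\sum_{\iota\in\mathcal U}\omega_\iota(\zeta'_\iota-\mathbb E\zeta_\iota'). \tag{3.5}
$$

**Step 2: charging the large litters.** Put $h=H_n((1-\eta)xc_n)$. It is finite, and it tends to infinity by Lemma 3.2. Let $u_j=\lceil(1+\delta)^jb_n\rceil$ for $j\ge0$. For an integer $v\ge b_n$, let $\bar v$ be the largest $u_j\le v$, so that $v\le(1+\delta)\bar v$. Define $w(v)=0$ for $v<b_n$, and
$$
w(v)=\min\Big\{\ell_n(\bar v),\ \frac{h\,(\bar v\wedge c_n)}{\delta c_n}\Big\}\quad\text{for }v\ge b_n,\qquad L=\sum_{\iota\in\mathcal U}w(\zeta_\iota).
$$
Let $\mathcal Z=\{0,\delta,2\delta,\dots\}\cap[0,x]$, and let $z$ be the largest element of $\mathcal Z$ with $zc_n\le M^+$. We claim that (3.5) implies
$$
a_nQ(z)+L\ge h. \tag{3.6}
$$

We may suppose that $L<h$. Consider the large litters for which the minimum defining $w$ is attained by its second term. They satisfy $\sum(\bar\zeta_\iota\wedge c_n)<\delta c_n$, and hence $\sum\bar\zeta_\iota<\delta c_n$. Let $v_1,\dots,v_R$ be the rounded sizes of the other large litters. Then $\sum_r\ell_n(v_r)\le L$.

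Inequality (3.5) remains true with $M^+\wedge xc_n$ in place of $M$, and this quantity is at most $(z+\delta)c_n$. Thus, by (3.4),
$$
zc_n+g\sum_rv_r\ge\frac{xc_n}{1+\delta}-(g+1)\delta c_n\ge(1-\eta)xc_n .
$$
Now (3.6) follows from the definition of $h$.

**Step 3: an exponential estimate.** We show that for each fixed $\theta\ge0$, with $s=\theta/b_n$,
$$
\log\mathbb Ee^{sM+(1-\delta)L}\le(1+o(1))\frac{\theta^2\sigma^2}2a_n+o(h). \tag{3.7}
$$
Define
$$
\Gamma_\iota=\mathbb Ee^{sg(\zeta_\iota'-\mathbb E\zeta_\iota')}+\mathbb E\big[e^{(1-\delta)w(\zeta_\iota)}-1\big]\ge1 .
$$
We have $\zeta'=0$ whenever $w(\zeta)\ne0$. Also, the moment generating function of a centered variable is nondecreasing on $[0,\infty)$. Therefore, for every constant $\omega\in[0,g]$,
$$
\mathbb E\exp\big(s\omega(\zeta_\iota'-\mathbb E\zeta_\iota')+(1-\delta)w(\zeta_\iota)\big)\le\Gamma_\iota .
$$
Conditioning successively at times $n,n-1,\dots,1$ gives
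$$
\mathbb E\Big[e^{sM+(1-\delta)L}\prod_{\iota\in\mathcal U}\Gamma_\iota^{-1}\Big]\le1.
$$
So the left side of (3.7) is at most $\sum_{\iota\in\mathcal I}(\Gamma_\iota-1)$. We estimate the two parts of this sum.

Dominated convergence gives
$$
\operatorname{Var}\varepsilon'\to\operatorname{Var}\varepsilon,\qquad\sum_{k\ge1}\operatorname{Var}\xi_k'\to V,\qquad\frac1{b_n}\sum_{k\ge0}\mathbb E|\xi_k'-\mathbb E\xi_k'|^3\le8\sum_{k\ge0}\mathbb E\Big[\xi_k^2\Big(\frac{\xi_k}{b_n}\wedge1\Big)\Big]\to0 .
$$
Since $|sg(\zeta'-\mathbb E\zeta')|\le\theta g$, Taylor's formula yields
$$
\sum_{\iota\in\mathcal I}\big(\mathbb Ee^{sg(\zeta_\iota'-\mathbb E\zeta_\iota')}-1\big)\le\frac{s^2g^2n}2\big(\operatorname{Var}\varepsilon+\mu V+o(1)\big)=(1+o(1))\frac{\theta^2\sigma^2}2a_n .
$$

For the second part, choose a constant $C$ with $n\vee N\le Cn$. Using $e^u-1\le ue^u$ for $u\ge0$, we get
$$
\sum_{\iota\in\mathcal I}\mathbb E\big[e^{(1-\delta)w(\zeta_\iota)}-1\big]\le Cn\sum_{j\ge0}G_n(u_j)\,w(u_j)\,e^{(1-\delta)w(u_j)} .
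$$
Terms with $G_n(u_j)=0$ vanish. In the other terms, Lemma 3.2(1) gives $G_n(u_j)=e^{-\ell_n(u_j)}/(b_n(u_j\wedge c_n))$. Bound the factor $w(u_j)$ by the second term of its minimum, and bound $w(u_j)$ in the exponent by the first. Since $b_nc_n=n$, the right side is at most
$$
\frac{Ch}\delta\sum_{j\ge0}e^{-\delta\ell_n(u_j)}\le\frac{Ch}\delta\,\Delta(b_n)^\delta\sum_{j\ge0}(1+\delta)^{-j\delta}=o(h).
$$
This proves (3.7).

**Step 4: the first inequality.** Fix $z\in\mathcal Z$ and put $A=a_nQ(z)$. If $z>0$, apply Markov's inequality and (3.7) with $\theta=z/\sigma^2$. For large $n$,
$$
\mathbf P(M\ge zc_n,\ L\ge h-A)\le e^{-2A-(1-\delta)(h-A)+(1+o(1))A+o(h)}\le e^{-(1-\delta)h+o(h)} .
$$
If $z=0$, the choice $\theta=0$ gives the same bound for $\mathbf P(L\ge h)$. By (3.6), these finitely many events cover $\{\tilde S_n\ge N\}$. Since $h\to\infty$ and $\delta<\eta$, the first inequality in (2.3) follows.

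**Step 5: choosing the litters.** Now put $k=(1-\eta)n$ and $h=H_{n,k}((1+\eta)xc_n)$. Then $h\to\infty$ and $h=O(a_n)$. Choose $z\in[0,2xc_n]$ and positive integers $v_1,\dots,v_R$ such that
$$
z+g\sum_rv_r\ge(1+\eta)xc_n,\qquad\frac{z^2}{2\sigma^2n}+\sum_r\ell_{n,k}(v_r)\le h+1. \tag{3.8}
$$
Delete members of the list as long as the first inequality remains true. All but one of the remaining members then have total at most $2xc_n$, so
$$
\sum_r(v_r\wedge c_n)\le(2x+1)c_n. \tag{3.9}
$$
By Lemma 3.2(2), the members smaller than $b_n$ have total $o(b_n(h+1))=o(c_n)$. Delete these too. The cost bound in (3.8) and the bound (3.9) are preserved. For large $n$ we now have
$$
v_r\ge b_n\ \text{ for all } r,\qquad z+g\sum_rv_r\ge(1+\eta/2)xc_n. \tag{3.10}
$$

**Step 6: the second inequality.** We work with the independent variables in (3.1). Put $\tau=\eta/(4x+2)$. By (3.9), the integers in $(n-\eta n/2,\,n]$ contain disjoint blocks of sizes
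$$
n_r=\lfloor\tau b_n(v_r\wedge c_n)\rfloor\ge\tfrac\tau2\,b_n(v_r\wedge c_n),\qquad r=1,\dots,R.
$$
Let $E_r$ be the event that $W_j\ge(1-\delta)gv_r$ for some $j$ in the $r$th block. Lemmas 3.4 and 3.2(1) show that, for large $n$ and all $r$,
$$
\mathbf P(E_r)\ge1-e^{-n_rp_0G_k(v_r)}\ge\frac{p_0\tau}4e^{-\ell_{n,k}(v_r)}\ge e^{-(1+\delta)\ell_{n,k}(v_r)} .
$$

Let
$$
E_0=\Big\{\sum_{j\le n}(W_j\wedge\delta b_n)\ge\mathbb ES_n+z-2\delta c_n\Big\}.
$$
If $z\le\delta c_n$, then $\mathbf P(E_0)\ge1/2$ for large $n$, by Lemma 3.3. Otherwise, round $z$ down to a multiple of $\delta c_n$ and apply the tail limit in that lemma. Only finitely many multiples occur. In both cases, for large $n$,
$$
\mathbf P(E_0)\ge\tfrac12\exp\Big(-(1+\delta)\frac{z^2}{2\sigma^2n}\Big).
$$

Increasing events of independent variables are positively correlated [Har60, EPW67]. The events $E_0,\dots,E_R$ are increasing in $(W_1,\dots,W_n)$, so
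$$
\mathbf P(E_0\cap\dots\cap E_R)\ge\tfrac12e^{-(1+\delta)(h+1)}\ge e^{-(1+\eta)h}.
$$
On this intersection write $W_j=(W_j\wedge\delta b_n)+(W_j-\delta b_n)^+$, and note that $\delta b_n\le\delta gv_r$. By (3.10) and (3.4),
$$
\sum_{j\le n}W_j\ge\mathbb ES_n+z-2\delta c_n+(1-2\delta)g\sum_rv_r\ge\mathbb ES_n+xc_n .
$$
This proves the second inequality in (2.3). ∎

### 3.2 Proof of the Gaussian criterion

*Proof of Theorem 2.3.* Define
$$
\lambda_{n,k}=b_n\min_{1\le v\le c_n}\frac{\ell_{n,k}(v)}v,\qquad\lambda_n=\lambda_{n,n}.
$$
For large $n$ and $b_n\le v\le c_n$, Lemma 3.2(1) gives
$$
\ell_n(v)=-\log\big(v^2G_n(v)\big)+\log(v/b_n),
$$
and $0\le\log(v/b_n)\le v/b_n$. Together with Lemma 3.2(2), this shows that (G) is equivalent to $\lambda_n\to\infty$.

(1) Suppose that $\lambda_n\to\infty$. For $v>c_n$ and large $n$, monotonicity of $G_n$ gives $\ell_n(v)\ge\ell_n(\lfloor c_n\rfloor)-\log2$. Hence, for large $n$, we have $\ell_n(v)\ge\lambda_n(v\wedge c_n)/(2b_n)$ for all $v$. It follows that
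$$
\Psi_n(yc_n)\ge\tfrac12\lambda_na_n\min\{y/g,1\}.
$$
Thus $H_n(xc_n)/a_n\to Q(x)$ for every $x>0$. Since $H_{n,k}(xc_n)\le a_nQ(x)$ for all $k$, Theorem 2.1 shows that both tails have rate $Q$. Lemma 3.5 gives the Gaussian MDP.

(2) We first show that, at any scale,
$$
\text{the Gaussian MDP implies }\lambda_{n,n/2}\to\infty. \tag{3.11}
$$
Otherwise there are $\lambda<\infty$ and, for infinitely many $n$, integers $v_n\le c_n$ with $\ell_{n,n/2}(v_n)\le\lambda v_n/b_n$. Using $\lceil2xc_n/v_n\rceil$ litters of size $v_n$, we obtain
$$
H_{n,n/2}(\tfrac32xc_n)\le\lambda(2x+1)a_n .
$$
Then (2.3) with $\eta=1/2$ and the Gaussian MDP give $Q(x)\le\frac32\lambda(2x+1)$ for every $x>0$. This is false for large $x$, which proves (3.11).

At a regular scale, (2.1) and $b_{2n}\le2b_n$ give $\lambda_{2n,n}\le2\lambda_n$. Hence (3.11) implies (G).

(3) Since $\operatorname{Var}S_n=O(n)$, we have $(S_n-\mathbb ES_n)/c_n\to0$ in probability. The Gaussian MDP around $n\mu$ implies that $(S_n-n\mu)/c_n\to0$ in probability as well. It therefore forces $B_n=o(c_n)$, by Lemma 3.1. When $B_n=o(c_n)$, the two normalized sums differ by a deterministic null sequence, so the two principles are equivalent. ∎

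*Proof of Corollary 2.4.* We have $B_n=\sum_{j\le n}\sum_{k\ge j}\alpha_k\ge n\sum_{k\ge n}\alpha_k$. Thus the first condition is equivalent to $B_n=O(\sqrt n)$. Also,
$$
\sum_{k\ge0}(\mathbb Ee^{\delta\xi_k}-1)=(1-e^{-\delta})\sum_{v\ge1}e^{\delta v}G_\infty(v).
$$
Thus the second condition says that $G_\infty$ decays exponentially. The two conditions imply (G) and $B_n=o(c_n)$ at every scale, so they are sufficient.

Suppose that $B_{n_i}/\sqrt{n_i}\to\infty$ along a subsequence. Since $B_n=o(n)$, setting $c_{n_i}=B_{n_i}$ and $c_n=n^{3/4}$ elsewhere defines a scale. At this scale the principle fails, by Theorem 2.3(3).

Suppose that $G_\infty$ does not decay exponentially. Then there are integers $v_i\to\infty$ and numbers $\delta_i\to0$ with $\delta_iv_i\ge1$ and $G_\infty(v_i)>e^{-\delta_iv_i}$. Choose increasing $n_i$ so large that
$$
G_{n_i/2}(v_i)\ge e^{-\delta_iv_i},\qquad\delta_in_i\ge v_i,\qquad\delta_i^2n_i\ge i .
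$$
Set $c_{n_i}=\delta_in_i$, and $c_n=n^{3/4}$ elsewhere. This is a scale, and $\lambda_{n_i,n_i/2}\le1$ for large $i$. The principle fails by (3.11) and Theorem 2.3(3). ∎

*Proof of Corollary 2.6.* Condition (G) at scale $n^\beta$ implies (G) at every smaller power scale. The condition $B_n=o(n^\beta)$ passes to every larger exponent. By Theorem 2.3, the set in question is an interval.

To construct examples, take $\beta_0\in[1/2,1)$ and $\beta_1\in(1/2,1]$. For $k\ge1$ let $\xi_k$ be Poisson, with $\alpha_k$ a small multiple of $k^{\beta_0-2}$. Then $B_n\asymp n^{\beta_0}$, so $B_n=o(n^\beta)$ exactly when $\beta>\beta_0$. Dividing $\alpha_k$ by $\log(k+2)$ changes this to $\beta\ge\beta_0$.

Let $\mathbf P(\varepsilon\ge v)=\exp(-v^{2-1/\beta_1})$ for integers $v\ge0$. Since $\sum_{k\ge1}\mathbf P(\xi_k\ge v)=O(e^{-2v})$, we have $-\log(v^2G_n(v))\sim v^{2-1/\beta_1}$ as $v\to\infty$, uniformly in $n$. At scale $n^\beta$ it follows that
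$$
\min_{b_n\le v\le c_n}\frac{b_n}{v}\Big(-\log\big(v^2G_n(v)\big)\Big)\asymp n^{1-\beta/\beta_1}.
$$
So (G) holds exactly when $\beta<\beta_1$. If $\beta_1<1$, multiplying the exponent in the tail of $\varepsilon$ by $\log(v+2)$ changes this to $\beta\le\beta_1$. These choices produce every subinterval. ∎

*Proof of Corollary 2.7.* Here $m\le2\sum_{j\ge2}2^{-3j/2}<1$, $V<\infty$ and $B_n=O(1)$. Let $d_n\asymp n^\kappa$ be the largest possible value of $\xi_k$ over $1\le k\le n$.

For $1\le v\le d_n$ we have $G_n(v)\asymp v^{-2/\kappa}$, so $\ell_n(v)$ is at least a constant multiple of $\log(v+1)$. For $v>d_n$ only the Poisson immigration contributes to $G_n(v)$, so $\ell_n(v)\ge v$ when $n$ is large. Finally, $\ell_n(d_n)\le2\log n$. Hence
$$
\inf_{v\ge1}\frac{\ell_n(v)}v\asymp\frac{\ell_n(d_n)}{d_n}\asymp n^{-\kappa}\log n .
$$
Since $d_n\le c_n$ for large $n$, we get $\lambda_n\asymp n^{1-\kappa}(\log n)/c_n$. Theorem 2.3 gives the first assertion.

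For $c_n=n^\beta$ with $\beta>1-\kappa$ and fixed $y>0$, the same estimates give $\Psi_n(yc_n)\asymp n^{\beta-\kappa}\log n=o(a_n)$. Hence $H_n(yc_n)$ has this order too. The second assertion follows from (2.3) and (2.1). ∎

### 3.3 Proof of the classification of rate functions

In this subsection $c_n=n^\beta$. Define
$$
\psi_n(y)=\frac{\Psi_n(yn^\beta)}{n^\gamma},\qquad h_n(x)=\frac{H_n(xn^\beta)}{n^\gamma},\qquad\pi_n(x)=-\frac{\log\mathbf P(S_n-\mathbb ES_n\ge xn^\beta)}{n^\gamma}.
$$
For nondecreasing functions from $(0,\infty)$ to $[0,\infty]$, write $f_n\Rightarrow f$ if
$$
\limsup_nf_n(x')\le f(x)\le\liminf_nf_n(x'')\qquad\text{whenever }0<x'<x<x''.
$$
We take limits to be left-continuous, which makes them unique, and we set them equal to $0$ at $0$. By Helly's selection theorem, every sequence has a subsequence that converges in this sense. We record three facts.

**Fact 1.** *$\pi_n\Rightarrow J$ if and only if $h_n\Rightarrow J$.*

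Put $n'=\lfloor(1-\eta)n\rfloor$. By (2.3) and (2.1), for large $n$,
$$
(1-\eta)h_n\big((1-\eta)x\big)\le\pi_n(x)\le(1+\eta)\,h_{n'}\Big(\frac{1+\eta}{1-\eta}\,x\Big).
$$
The index $n'$ runs through all large integers, and $\eta$ is arbitrary. The equivalence follows.

**Fact 2.** *If $\psi_n\Rightarrow\psi$ along a subsequence, then $\psi$ is subadditive, and $h_n\Rightarrow J_\psi$ along that subsequence.*

For $s<1$, subadditivity of $\psi_n$ gives $\psi(s(y+y'))\le\psi(y)+\psi(y')$. Letting $s\uparrow1$ shows that $\psi$ is subadditive. Next,
$$
h_n(x)=\inf_{0\le y\le x}\big\{n^{2\beta-1-\gamma}Q(x-y)+\psi_n(y)\big\},
$$
and the infimum defining $J_\psi(x)$ can also be restricted to $[0,x]$. Testing $h_n(sx)$ at $sy$ gives $\limsup h_n(sx)\le J_\psi(x)$ for $s<1$.

In the other direction, let $y_n$ be approximate minimizers for $h_n(x)$. Along any subsequence on which $y_n\to y$, the two terms have lower limits at least $Q_\gamma(x-y)$ and $\psi(y)$. Thus $\liminf h_n(x)\ge J_\psi(x)$. The same two arguments show that $J_\psi$ is nondecreasing and lower semicontinuous on $(0,\infty)$, and hence left-continuous.

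**Fact 3.** *If $\phi\in\Phi_\rho$ and $\pi_n\Rightarrow J_\phi$, then $(S_n-\mathbb ES_n)/n^\beta$ satisfies the LDP with speed $n^\gamma$ and good rate function $J_\phi$.*

A nondecreasing subadditive function is either finite everywhere or infinite on all of $(0,\infty)$. In the latter case $J_\phi=Q_\gamma$.

In the former case, $\phi(y)\le\phi(1)y^\rho$ for $y\le1$, and $0\le J_\phi(x+y)-J_\phi(x)\le\phi(y)$ for $x,y\ge0$. So $J_\phi$ is continuous on $[0,\infty)$. For $x>0$ and $0<s<1$ we also have
$$
J_\phi(x)\ge\min\{Q_\gamma(x/2),\phi(x/2)\}>0,\qquad J_\phi(sx)\le s^\rho J_\phi(x).
$$
Hence $J_\phi$ is strictly increasing and unbounded on $[0,\infty)$.

In both cases $\pi_n\to J_\phi$ pointwise on $(0,\infty)$. On $(-\infty,0]$ we have $J_\phi=Q_\gamma$, which is the rate of the lower tail by (2.2). Lemma 3.5 now applies.

*Proof of Theorem 2.9(1).* Let $I$ be the good rate function. Put $J(x)=\inf_{[x,\infty)}I$ for $x>0$, and $J(0)=0$. Since $I$ is good, $J$ is left-continuous and $J(x)\to\infty$ as $x\to\infty$. The LDP gives $\pi_n\Rightarrow J$. By Facts 1 and 2,
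$$
J=J_\psi\ \text{ on }[0,\infty)\quad\text{for every subsequential limit }\psi\text{ of }(\psi_n). \tag{3.12}
$$
The sequence $\psi_n$ need not converge, so we construct $\phi$ from $J$ itself. Fix one limit $\psi_{n_i}\Rightarrow\psi$.

If $J$ takes the value $\infty$, then so does $\psi\ge J$. In that case $\psi=\infty$ on $(0,\infty)$, and we take $\phi=\psi\in\Phi_\rho$.

Otherwise, define
$$
\Omega(y)=\sup_{x\ge0}\{J(x+y)-J(x)\},\qquad\phi(y)=\sup_{0<s\le1}s^{-\rho}\,\Omega(sy).
$$
Both functions are subadditive and vanish at $0$. The ratio $\phi(y)/y^\rho=\sup_{0<u\le y}\Omega(u)/u^\rho$ is nondecreasing. By (3.12) and subadditivity, $\Omega\le\psi'$ for *every* subsequential limit $\psi'$.

Fix $s\in(0,1]$ and put $n_i'=\lceil s^{-1/\beta}n_i\rceil\ge n_i$. Pass to a further subsequence along which $\psi_{n_i'}\Rightarrow\psi'$. By (2.1) we have $\Psi_{n_i'}\le\Psi_{n_i}$, that is,
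$$
\psi_{n_i'}\big((n_i/n_i')^\beta y\big)\le(n_i/n_i')^\gamma\,\psi_{n_i}(y).
$$
Taking limits and using left-continuity, we obtain
$$
\Omega(sy)\le\psi'(sy)\le s^\rho\psi(y). \tag{3.13}
$$
Thus $\Omega\le\phi\le\psi$. The second inequality gives $J_\phi\le J$ on $[0,\infty)$. The first, together with $J\le Q_\gamma$, gives
$$
J(x)\le J(x-y)+\Omega(y)\le Q_\gamma(x-y)+\phi(y)\qquad(0\le y\le x).
$$
Hence $J=J_\phi$ on $[0,\infty)$.

If $\phi$ vanished at a positive point, it would vanish identically, contradicting $J(x)\to\infty$. So $\phi\in\Phi_\rho$. In both cases, Fact 3 and uniqueness of the rate function give $I=J_\phi$. ∎

*Proof of Theorem 2.9(2).* If $\phi=\infty$ on $(0,\infty)$, take $\varepsilon$ Poisson with mean $\sigma^2$ and $\xi_k=0$ for $k\ge1$. The Gaussian MDP holds, so the rate function at speed $n^\gamma$ is $Q_\gamma=J_\phi$. From now on $\phi$ is finite. It is then continuous, because it is nondecreasing, subadditive and tends to $0$ at $0$.

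**Construction.** For $k\ge3$ put
$$
y_k=(\log k)^{\sin\sqrt k},\qquad d_k=\lceil y_kk^\beta/2\rceil,\qquad q_k=\exp\big(-k^\gamma\phi(y_k)\big).
$$
Since $y_k\ge1/\log k$, subadditivity gives $\phi(y_k)\ge\phi(1)/\lceil\log k\rceil$. Thus $q_k$ decays faster than every power of $k$, and
$$
C_\delta:=\sum_{k\ge3}d_k^3q_k^\delta<\infty\qquad\text{for every }\delta>0 .
$$
Choose $k_0\ge3$ with $\sum_{k\ge k_0}d_kq_k<1/2$, and define the process as follows.

- For $k\ge k_0$, let $\xi_k=d_k$ with probability $q_k$, and $\xi_k=0$ otherwise.
- For $2\le k<k_0$, let $\xi_k=0$.
- Let $\xi_1$ be Bernoulli, with its mean chosen so that $m=1/2$. Then $g=2$ and $V<\infty$.
- Let $\varepsilon$ be Poisson with mean $\sigma^2/(4+8V)$. This gives the prescribed $\sigma^2$.

By Facts 1–3, it suffices to prove that $\psi_n\Rightarrow\phi$.

**Upper bound on $\psi_n$.** As $k$ runs through $[n-14\sqrt n,\,n]$, the number $\sqrt k$ crosses an interval longer than $2\pi$. On this range the minimum and maximum of $\log y_k$ tend to $-\infty$ and $+\infty$, while its successive differences tend to zero. So for each $y>0$ there are $k_n\le n$ with $k_n/n\to1$ and $y_{k_n}\to y$.

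For $y'<y$ and large $n$, a single litter of size $d_{k_n}$ is admissible in the definition of $\Psi_n(y'n^\beta)$. Its cost is at most $\max\{1,-\log q_{k_n}\}$. Hence $\limsup_n\psi_n(y')\le\phi(y)$.

**Lower bound on $\psi_n$.** Put $F_n(u)=n^\gamma\phi(u/n^\beta)$. This function is nondecreasing and subadditive in $u$. It is nonincreasing in $n$, because $\phi(y)/y^\rho$ is nondecreasing. If $k_0\le k\le n$ and $d_k\ge v$, then
$$
-\log q_k=F_k(y_kk^\beta)\ge F_n(2v-2).
$$
For $\delta\in(0,1)$ and $v\ge2$ it follows that
$$
G_n(v)\le\mathbf P(\varepsilon\ge v)+C_\delta v^{-3}e^{-(1-\delta)F_n(2v-2)} .
$$
Now $F_n(2v-2)\le F_1(2v)\le2v\phi(1)$, and the Poisson tail decays faster than every exponential. So there is $v_0$, depending on $\delta$ but not on $n$, such that
$$
\ell_n(v)\ge-\log\big(v^2G_n(v)\big)\ge(1-\delta)F_n\big(2(1-\delta)v\big)\qquad(v\ge v_0).
$$

Fix $y>0$ and take a list with $2\sum_rv_r\ge yn^\beta$ whose cost is at most $\Psi_n(yn^\beta)+1$. By the upper bound, this cost is $O(n^\gamma)$. Each member costs at least $1$, so the members smaller than $v_0$ have total $O(n^\gamma)=o(n^\beta)$. Applying subadditivity of $F_n$ to the other members gives
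$$
\liminf_n\psi_n(y)\ge(1-\delta)\,\phi\big((1-\delta)^2y\big).
$$
Letting $\delta\downarrow0$ shows that $\psi_n\Rightarrow\phi$. ∎

*Proof of Corollary 2.10.* We use the notation of the proof of Theorem 2.9(1). If $J$ takes the value $\infty$, then $C=\infty$ works. So suppose that $J$ is finite.

Now $G_n=G_\infty$ for large $n$. Let $n'\le n$ tend to infinity with $n/n'$ bounded. For $v\le b_{n'}$ we have $\ell_{n'}(v)=\ell_n(v)$. For $v>b_{n'}$ we have $\ell_{n'}(v)\le\ell_n(v)+\log(n/n')$, and $\ell_{n'}(v)\to\infty$ uniformly by Lemma 3.2(1). Hence $\Psi_{n'}\le(1+o(1))\Psi_n$ uniformly.

The argument for (3.13) therefore applies to every $s>0$. With $C=\sup_{u>0}\Omega(u)/u^\rho$, it gives
$$
\Omega(y)\le Cy^\rho\le\psi(y)\qquad(y>0).
$$
The rest of that proof applies to $\phi(y)=Cy^\rho$. ∎

### 3.4 Technical Lemmas

**Lemma 3.1.** *For every $n$, $\ \mu B_n\le n\mu-\mathbb ES_n\le g\mu B_n$.*

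*Proof.* From $g=1+mg$ and (3.2),
$$
g-g_j=g\sum_{k\ge j}\alpha_k+\sum_{k<j}\alpha_k(g-g_{j-k}).
$$
Put $D_n=\sum_{j\le n}(g-g_j)$. Summing over $j\le n$ gives $gB_n\le D_n\le gB_n+mD_n$. Hence $gB_n\le D_n\le g^2B_n$. It remains to note that $n\mu-\mathbb ES_n=D_n\,\mathbb E\varepsilon$. ∎

**Lemma 3.2.** *At any scale, the following hold uniformly in $k$.*

1. *For large $n$ and all $v\ge b_n$,*
$$
e^{-\ell_{n,k}(v)}=b_n(v\wedge c_n)G_k(v)\le\Delta(b_n)\,b_n/v .
$$
2. *$\min_{1\le v<b_n}b_n\ell_{n,k}(v)/v\to\infty$.*
3. *$H_{n,k}(xc_n)\to\infty$ for every $x>0$.*

*Proof.* (1) The inequality follows from (3.3). For large $n$ its right side is less than $1/e$, which gives the equality.

(2) For $v\le\sqrt{b_n}$ the ratio is at least $\sqrt{b_n}$. For $\sqrt{b_n}<v<b_n$ it is at least $\ell_{n,k}(v)\ge-\log\Delta(\sqrt{b_n})$.

(3) We have $H_{n,k}(xc_n)\ge\min\{a_nQ(x/2),\Psi_{n,k}(xc_n/2)\}$. A list admissible for $\Psi_{n,k}(xc_n/2)$ either has a member $v\ge b_n$ or has at least $xa_n/(2g)$ members. So its cost is at least $\min\{-\log\Delta(b_n),\,xa_n/(2g)\}$. ∎

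**Lemma 3.3.** *At any scale, (2.2) holds. Moreover, fix $\delta>0$ and put*
$$
U_n=\frac1{c_n}\Big(\sum_{j\le n}(W_j\wedge\delta b_n)-\mathbb ES_n\Big),
$$
*with the $W_j$ independent. Then $U_n\to0$ in probability, and $a_n^{-1}\log\mathbf P(U_n\ge x)\to-Q(x)$ for every $x>0$.*

*Proof.* We use the one-sided Gärtner–Ellis theorem ([PS75]; see [BKLP20, Theorem 5]) in the following form. If real random variables $T_n$ satisfy $a_n^{-1}\log\mathbb Ee^{\theta a_nT_n}\to\sigma^2\theta^2/2$ for every $\theta\ge0$, then $a_n^{-1}\log\mathbf P(T_n\ge x)\to-Q(x)$ for every $x>0$.

Let $Y_{n,j}$ stand either for $-W_j$ or for $W_j\wedge\delta b_n$, and put $s=\theta/b_n$. Then $sY_{n,j}\le\theta\delta$. For $u\le\theta\delta$ we have
$$
|e^u-1-u-u^2/2|\le Cu^2(|u|\wedge1),
$$
with $C$ depending only on $\theta\delta$. Since $|Y_{n,j}|$ is stochastically dominated by $W_\infty\in L^2$, it follows that, uniformly in $j$,
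$$
\log\mathbb Ee^{sY_{n,j}}=s\,\mathbb EY_{n,j}+\frac{s^2}2\big(\operatorname{Var}Y_{n,j}+o(1)\big).
$$
The variances are bounded and tend to $\sigma^2$ as $j,n\to\infty$. So their average over $j\le n$ tends to $\sigma^2$. Truncation changes the mean of the sum by
$$
\sum_{j\le n}\mathbb E(W_j-\delta b_n)^+\le\frac n{\delta b_n}\,\mathbb E[W_\infty^2;\ W_\infty>\delta b_n]=o(c_n).
$$
Since $ns^2=\theta^2a_n$, the quoted theorem applies to $T_n=(\mathbb ES_n-S_n)/c_n$ and to $T_n=U_n$. Finally, $\mathbb EU_n\to0$ and $\operatorname{Var}U_n=O(1/a_n)$, so $U_n\to0$ in probability. ∎

**Lemma 3.4.** *Put $p_0=\mathbf P(\varepsilon\ge1)/8$. For every $\delta\in(0,1)$ there are $K$ and $v_0$ such that, for all $k\ge0$ and all integers $j\ge k+K$ and $v\ge v_0$,*
$$
\mathbf P\big(W_j\ge(1-\delta)gv\big)\ge p_0\,G_k(v).
$$

*Proof.* Choose $K$ with $g_K>(1-\delta)g$. By the law of large numbers there is $v_0$ with the following property: for $v\ge v_0$, the total size of $v$ independent families, each observed for $K$ time steps, is at least $(1-\delta)gv$ with probability at least $1/2$. Enlarge $v_0$ so that $G_\infty(v_0)\le1$.

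Such families are counted in $W_j$ if the batch has size at least $v$. They are also counted if the batch is nonempty and its first member has a litter of size at least $v$ at some age $i\le k$. In that case we use the first such litter; the families of its members are independent of this choice. Put $u=\sum_{1\le i\le k}\mathbf P(\xi_i\ge v)\le1$. By independence across ages,
$$
\mathbf P\big(W_j\ge(1-\delta)gv\big)\ge\tfrac12\max\big\{\mathbf P(\varepsilon\ge v),\ \mathbf P(\varepsilon\ge1)(1-e^{-u})\big\}.
$$
The claim follows from $1-e^{-u}\ge u/2$ and $G_k(v)=\mathbf P(\varepsilon\ge v)+u$. ∎

**Lemma 3.5.** *Let $J:\mathbb R\to[0,\infty]$ satisfy $J(0)=0$. Suppose that on each of the two half-lines, $J$ is either infinite away from $0$, or is finite, continuous, unbounded and strictly increasing in $|x|$. Suppose that $s_n\to\infty$ and*
$$
s_n^{-1}\log\mathbf P(\pm U_n\ge x)\to-J(\pm x)\qquad\text{for every }x>0 .
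$$
*Then $U_n$ satisfies the LDP with speed $s_n$ and good rate function $J$.*

*Proof.* The level sets of $J$ are compact. The upper bound is trivial for a closed set containing $0$. Any other closed set is covered by at most two tails whose endpoints belong to the set, which gives the upper bound.

The hypotheses imply that $U_n\to0$ in probability. This gives the lower bound at $0$. Let $x>0$ with $J(x)<\infty$, and let $0<\delta<x$. Since $J(x-\delta)<J(x+\delta)$,
$$
s_n^{-1}\log\mathbf P(x-\delta\le U_n<x+\delta)\to-J(x-\delta)\ge-J(x).
$$
The case $x<0$ is symmetric. ∎
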